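# Payoff-blind environments that lead patient temporal difference learners out of social dilemmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish reinforcement learners can sustain cooperation in repeated and stochastic games. Whether they get there is a different matter. The available guarantees typically require suitable initial behavior, incentives tuned to known payoffs, or a purpose-built learning rule.

We show that environmental state transitions alone can suffice. Fix a compact set of games in which every agent has a strictly dominant action and no two agents have the same preferences. Fix a continuous rule, independent of payoff units and origins, that selects a feasible payoff strictly above the minmax values. The Nash bargaining solution of a social dilemma is an example. We construct one finite environment, common to all these games, whose states do not affect rewards and whose transitions observe only actions. In it, the deterministic SARSA and Q learning dynamics eventually stay within $\varepsilon$ of the selected payoff, for all learning rates and from almost every initial behavior. The agents must be sufficiently patient and have high intensities of choice within a prescribed range. No such result holds for Actor-Critic learning. If one rarely visited state may carry a fixed negative reward, the result extends to every fully mixed initial behavior, to generic games with pure minmax values as the threshold, to Actor-Critic learning, and to Q learning from growing sampled batches.

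## I. Introduction

Dynamical descriptions of reinforcement learning are used in statistical physics and machine learning to explain how collective behavior arises from individual adaptation [1,2]. Barfuss, Donges and Kurths [3] extended them to environments with several states by deriving a deterministic limit of temporal difference learning. In a two-state Prisoner's Dilemma they noted that the environment can serve as a coordination device. They also saw a symmetric solution become unstable while nearby trajectories found higher rewards. This raises the question of how much an environment can achieve by this route.

The question is sharpest in social dilemmas, where every agent has a dominant action and the resulting outcome is inefficient [4]. One line of work lets the environment change the payoffs. Such feedback can favor cooperation [5], and Geng *et al.* [6] find that it can remove the defective attractor at intermediate exploration.

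A second line keeps the payoffs fixed and uses the state as memory. Ashkenazi-Golan *et al.* [7] show that folk theorem payoffs [8,9] are learned from initial conditions near the corresponding equilibria. Bertrand *et al.* [10] prove cooperation for self-play Q learning from suitable initial tables. Possnig [11] shows that the choice of state variable can alter the stability of a static equilibrium.

A third line gives more power to a designer. The designer may pay agents whose payoffs are known [12,13] or prescribe their learning rule [14]. In virtual implementation [15] the designer does not know the payoffs, but controls the outcome and faces agents who do know them.

Here the environment has none of these powers. It cannot pay, restrict actions or observe rewards, and it is not told which game is played. We prove that it can nevertheless select the outcome, approximately and from almost every initial behavior, throughout a compact class of games with dominant actions (Theorem 1). This requires patient agents with high intensities of choice. It covers learners that start arbitrarily close to universal defection. A single reward-changing state gives the corresponding result for generic games and all fully mixed initial behaviors (Theorem 2).

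Several ingredients have precedents. The punishment phases follow Refs. [8,9], and eliciting preferences through lotteries follows Ref. [15]. That small final stakes can support much earlier cooperation is familiar from finitely repeated games [16,17]. Our symmetry breaking is related to the multiple fixed points of Boltzmann SARSA [18]. What is new is to create the stakes from an instability of the learning dynamics and to amplify them without knowing the game.

Section II fixes notation. Section III states and proves the theorems, with two technical parts placed in the appendices. Section IV gives examples, and Sec. V discusses the scope of the results.

## II. Preliminaries

### A. Games and rules

There are $N\ge2$ agents with $M\ge2$ actions each. The set of joint actions is $\mathcal A=\{1,\dots,M\}^N$. A *game* is a map $u:\mathcal A\to[0,1]^N$, extended to lotteries by expectation. The pure minmax value of agent $i$ is
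$$\underline u^i=\min_{\mathbf a^{-i}}\max_{a^i}u^i(\mathbf a).$$
For nonconstant $u^i\in\mathbb R^{\mathcal A}$, let $\tilde u^i$ be obtained by subtracting the mean and scaling to Euclidean length one.

A game is *regular* if:

- all $u^i$ are nonconstant and the vectors $\tilde u^i$ are distinct, as in Ref. [9];
- each agent $i$ has a unique best reply to some $\mathbf a^{-i}$ attaining the minimum in $\underline u^i$.

Almost every game is regular. A *dominance game* is a regular game in which each agent $i$ has a strictly dominant action $d^i$. With dominant actions the second condition is automatic, and pure and mixed minmax values coincide.

Let $\mathcal G$ be a compact set of regular games. A *rule* is a continuous map $f:\mathcal G\to\mathbb R^N$ such that:

- $f(u)$ is the payoff of some lottery on $\mathcal A$, and $f^i(u)>\underline u^i$ for all $i$;
- if two games in $\mathcal G$ are related by increasing affine transformations of each agent's payoffs, their values of $f$ are related in the same way.

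If $\mathcal G$ is a single game, a rule is any feasible payoff strictly above these minmax values.

### B. Environments and values

An environment consists of a finite state set and transition probabilities $T_{s\mathbf a s'}$. It is *payoff-irrelevant* if the reward is $u(\mathbf a)$ in every state. We use one tensor $T$ for all $u\in\mathcal G$, which is what *payoff-blind* means.

Agent $i$ plays $a$ in state $s$ with probability $X^i_{sa}$. Our environments are irreducible whenever $X$ is fully mixed. As in Ref. [3], performance is measured by the stationary average reward, which we denote by $\bar r(X)\in\mathbb R^N$.

Let $V^i_s(X)$ be the expected sum of rewards from $s$, discounted by $\gamma^i$. Let $Q^i_{sa}(X)$ be the same expectation given that $i$ first plays $a$. This is the definition of Ref. [3] without its factor $1-\gamma^i$. The displayed formula for $Q$ there averages the first transition over the agent's own action; we follow the definition.

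### C. Temporal difference learning

Put
$$U^i_{sa}=\mathbb E\big[\text{reward of }i+\gamma^iW^i_{s'}\,\big|\,s,\ a^i=a\big],\tag{1}$$
where the other agents follow $X$. The deterministic dynamics of Ref. [3] are
$$X^i_{sa}(t+1)\ \propto\ X^i_{sa}(t)^{1-\alpha^i}\exp\big(\alpha^ib^iU^i_{sa}(X(t))\big).\tag{2}$$
Here $\alpha^i\in(0,1)$ is the learning rate, and $b^i=(1-\gamma^i)\beta^i$ is the intensity of choice in units of one period's reward. The three variants are:

- *SARSA learning:* $W^i_s=V^i_s$.
- *Q learning:* $W^i_s=\max_aQ^i_{sa}$.
- *Actor-Critic learning:* $W^i_s=V^i_s$, with the exponent $1-\alpha^i$ replaced by $1$.

We also consider *sampled Q learning*. Each agent keeps a table $\tilde Q^i$ and plays $X^i_{sa}\propto\exp(b^i\tilde Q^i_{sa})$ for a batch of $K_t$ periods. Every visited entry then moves a fraction $\alpha^i$ toward its batch mean of "reward plus $\gamma^i\max_{a'}\tilde Q^i_{s'a'}$".

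Under Eq. (2), the log-odds $y=\log(X^i_{sa}/X^i_{sa'})$ obey
$$y(t+1)=(1-\alpha^i)y(t)+\alpha^ib^i\,(U^i_{sa}-U^i_{sa'}).\tag{3}$$
We write "eventually" for "at all sufficiently large $t$". Equation (3) gives
$$U^i_{sa'}-U^i_{sa}\ge k>0\ \text{ eventually}\quad\Longrightarrow\quad\limsup_tX^i_{sa}\le e^{-b^ik}.\tag{4}$$
This also holds for Actor-Critic learning, where $y\to-\infty$.

## III. Payoff-blind environments

**Theorem 1.** *Let $\mathcal G$ be a compact set of dominance games, $f$ a rule on $\mathcal G$, and $\varepsilon>0$. For every sufficiently large $B$ there are a payoff-irrelevant environment and $\gamma_0<1$ with the following property. Let $u\in\mathcal G$, and let each agent follow the deterministic SARSA or Q dynamics with any $\alpha^i\in(0,1)$, $b^i\in[B,B^2]$ and $\gamma^i\in[\gamma_0,1)$. Then, for Lebesgue-almost every $X(0)$,*
$$\limsup_{t\to\infty}\ \|\bar r(X(t))-f(u)\|_\infty<\varepsilon.\tag{5}$$

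**Theorem 2.** *Let $\mathcal G$ be a compact set of regular games, $f$ a rule on $\mathcal G$, and $\varepsilon>0$. There are $B$, $\gamma_0<1$ and an environment that pays $u(\mathbf a)$ in all states but one. The exceptional state pays $-1$ to everybody and has stationary probability below $\varepsilon$. For every $u\in\mathcal G$ and all $\alpha^i\in(0,1)$, $b^i\ge B$ and $\gamma^i\in[\gamma_0,1)$, Eq. (5) holds:*

*(a) for the three deterministic dynamics, from every fully mixed $X(0)$;*

*(b) almost surely for sampled Q learning, from all initial tables, if $K_t/\log t\to\infty$.*

Both theorems use the same construction. The environment cycles through episodes, and incentives travel backward from the end of each episode.

1. In a final *source* layer, each agent comes to prefer some states to others.
2. The right to *choose* among these states therefore becomes valuable.
3. By granting this right for obedience, the environment can *command* any joint action for a limited time.
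4. Lotteries over commands make the agents answer *questions* about their preferences truthfully.
5. The answers determine which of several *plans* awards a small prize. This prize controls a geometrically growing amount of earlier play.

### A. Plans and questions

For a unit vector $z\in\mathbb R^{\mathcal A}$ with zero sum, $\nu(z)=(\mathbf 1+z)/|\mathcal A|$ is a lottery.

A *plan* has phases $0,1,\dots,N,\bar1,\dots,\bar N$. It consists of lotteries $\mu^0,\dots,\mu^N$, joint actions $\mathbf m^1,\dots,\mathbf m^N$ and a number $\rho\in(0,1)$. We put $\mu^{\bar j}=(1-\rho)\mu^j+\rho\,\mathbf m^j$. The plan *fits* $u$ with margin $g$ if:

- **(F1)** $u^j(\mu^\sigma)\ge u^j(\mu^{\bar j})+g$ for all agents $j$ and all phases $\sigma\ne\bar j$;
- **(F2)** each agent $j$ loses at least $g$ by deviating alone from $\mathbf m^j$;
- **(F3)** $\|u(\mu^0)-f(u)\|_\infty\le\varepsilon/4$.

**Lemma 1.** *There are finitely many plans and numbers $g\in(0,1]$, $\tau>0$ with the following property. For each $u'\in\mathcal G$, one of these plans fits, with margin $g$, every $u\in\mathcal G$ with $\max_i\|\tilde u^i-\tilde u'^i\|_2\le\tau$.*

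*Proof.* Fix $u$ and choose $\mu^0$ with $u(\mu^0)=f(u)$. By regularity, choose $\mathbf m^j$ with $u^j(\mathbf m^j)=\underline u^j$ in which $j$ plays its unique best reply. Let $\mathbf w^j$ minimize $u^j$, and set
$$\mu^j=(1-\lambda-\lambda^2)\mu^0+\lambda\mathbf w^j+\lambda^2\nu(-\tilde u^j).$$
By Cauchy–Schwarz, $j$ strictly prefers $\nu(-\tilde u^k)$ to $\nu(-\tilde u^j)$ for $k\ne j$. For small $\lambda>0$ we therefore have
$$\underline u^j<u^j(\mu^j)<u^j(\mu^k)\qquad\text{for }k\in\{0,\dots,N\}\setminus\{j\}.$$
For small $\rho$, conditions (F1) and (F2) then hold with a positive margin.

The scale factors relating $u^i$ to $\tilde u^i$ are bounded above and away from zero on $\mathcal G$. The rule induces a function of $\tilde u$, which is continuous because $u\mapsto\tilde u$ is a quotient map onto its compact image. Hence the plan fits, with some positive margin, all games whose normalization lies in a neighborhood of $\tilde u$. Take a finite subcover and let $\tau$ be sufficiently small relative to its Lebesgue number. ∎

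**Lemma 2.** *There are finite sets $Z_1,\dots,Z_J$ of unit zero-sum vectors, of equal size, and $\tau_0\in(0,1]$ with the following properties. Call $\omega$ good for $u$ if $|z\cdot u^i|\ge\tau_0$ for all $i$ and all $z\in Z_\omega$.*

*(a) For each $u\in\mathcal G$, at most a fraction $\varepsilon/8$ of the indices $\omega$ are not good.*

*(b) A plan can be assigned to each $\omega$ and each list of signs so that, whenever $\omega$ is good for $u$, the signs of $(z\cdot u^i)_{i,\,z\in Z_\omega}$ yield a plan that fits $u$.*

*Proof.* Take $J\ge8N|\mathcal A|/\varepsilon$. Let each $Z_\omega$ be a $\tau/2$-net of the unit zero-sum sphere. By perturbing finer nets, we may assume that any $|\mathcal A|-1$ of all these vectors are linearly independent.

For each $i$, the $(|\mathcal A|-1)$-th smallest of the numbers $|z\cdot u^i|$ is then positive and continuous on $\mathcal G$. Let $\tau_0$ be a common lower bound. At most $N|\mathcal A|$ indices fail to be good, which proves (a).

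If $\|\tilde u^i-\tilde u'^i\|_2=D>\tau$, the vector $(\tilde u^i-\tilde u'^i)/D$ has inner products $D/2$ and $-D/2$ with $\tilde u^i$ and $\tilde u'^i$. A nearby $z\in Z_\omega$ thus gives opposite signs. So games with the same signs lie within $\tau$ of each other, and Lemma 1 proves (b). Lists of signs produced by no game are assigned arbitrarily. ∎

Let $P$ be the number of plans and $n=N|Z_\omega|$. Choose $q>0$ with $q/\rho+3Nq/g\le1$ for all plans, and set
$$\delta=\frac{\tau_0}{8n|\mathcal A|},\qquad \varepsilon_1=\min\Big\{\frac{g^2}{48P},\ \frac{\tau_0}{2|\mathcal A|},\ \frac\varepsilon8\Big\},\qquad\zeta=2NMe^{-Bg/2}.$$
We take $B$ so large that $(1+3/g)\zeta\le\varepsilon_1$. For Theorem 1 we also take it large enough for Appendix A.

### B. Layers of the environment

The states are divided into layers. A *long layer of length $\ell$* is left with probability $h=1/(\ell L)$ in each period, whatever the state and the actions. A *short layer* is left after one period, so $h=1$. Except in the source layer, the state is constant until the layer is left. The successor state may depend on the joint action of that last period.

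Three further constants will be chosen in this order: a small $\ell_0$, a large $H$, and a large $L$. We then set $\gamma_0=1-L^{-2}$. The layers are listed from the end of an episode to its start.

**1. Source layer.** This is a long layer of length $1/\kappa$. Leaving it starts a new episode.

- For Theorem 1, put $\kappa=e^{-B^2}/(2M)$. The states are $o$ and $(j,c)$, for agents $j$ and actions $c\in\{1,2\}$. If the layer is not left and agent $j$ plays $c$ in state $(j,c)$, the state moves to $o$ with probability $1/L$.
- For Theorem 2, put $\kappa=1$. The states are $o$ and the exceptional state $\dagger$, with no moves between them. Every symbol $(j,c)$ then stands for $\dagger$.

**2. Choice layer.** This is a short layer. From $\mathrm{free}(j,c)$ the successor is $(j,c)$ if agent $j$ plays action $1$, and $o$ otherwise. From $\mathrm{coin}(j,c)$ a fair coin decides between the same two successors.

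**3. Command layer.** This is a long layer of length $\ell_0$, with one state $[\mathbf a]$ for each joint action. On leaving $[\mathbf a]$, a pair $(j,c)$ is drawn uniformly. The successor is $\mathrm{free}(j,c)$ if $j$ has just played $a^j$, and $\mathrm{coin}(j,c)$ otherwise.

**4. Question layers.** These are $n$ short layers. A state records an index $\omega$, the phase of every plan, and the answers so far. For each agent $i$ and each $z\in Z_\omega$ in turn, agent $i$ answers $+$ by playing action $1$ and $-$ otherwise. After the last answer, a command state is drawn as follows.

- With probability $1-\delta$, a question is selected uniformly, and the command is drawn from $\nu(\pm z)$ according to its answer.
- With probability $\delta$, the command is drawn from $\mu^\sigma$. Here the plan is the one assigned to the answers by Lemma 2, and $\sigma$ is its recorded phase.

**5. Main layers $k=1,\dots,H$.** Put $R_k=\delta\ell_0(1+q)^k$ for $k\ge0$. Layer $k$ is long, with length $\ell_k=qR_{k-1}$. It leads to layer $k-1$, or to the first question if $k=1$.

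A state records $\omega$ and, for each plan, a phase and a recommended joint action. The recommendation is drawn on entering the layer. It has law $\mu^\sigma$ in a phase $\sigma\in\{0,\dots,N\}$, and it equals $\mathbf m^j$ in phase $\bar j$.

On leaving the layer, the plans update their phases independently. If a plan's recommendation was obeyed, phase $\bar j$ moves to $j$ with probability $q(1-\rho)/\rho$, and otherwise the phase stays. For each agent $j$ who disobeyed, probability $3q/g$ is transferred from staying to moving to $\bar j$.

An episode starts in layer $H$, with $\omega$ uniform and all phases equal to $0$. We discard unreachable states, which makes the environment irreducible under fully mixed behavior. Nothing in this definition depends on which $u\in\mathcal G$ is played.

If a plan in phase $\sigma$ is obeyed, its recommendation $\mathbf a$ and next phase $\sigma'$ satisfy
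$$\mathbb E\big[\ell_ku(\mathbf a)+R_{k-1}u(\mu^{\sigma'})\big]=R_k\,u(\mu^\sigma).\tag{6}$$
This is immediate for $\sigma\in\{0,\dots,N\}$. For $\sigma=\bar j$ it follows from $q+\rho\,[1-q(1-\rho)/\rho]=(1+q)\rho$.

### C. Separation of scales

In this section, constants in $O(\cdot)$ may depend on everything chosen before $L$. They do not depend on $u$, the learning parameters or $X(0)$. We suppress agent indices where possible.

Only value differences within a layer affect learning. We give the source layer the offset $V_o$. A layer whose successor layer has offset $C$ receives the offset $\gamma hC/(1-\gamma+\gamma h)$. Define the scaled values
$$v_s=(V_s-\text{offset})/L.$$
In the source layer $|v_s|\le2/\kappa$, because the time spent there has the same law from every state.

Elsewhere, write $s^+$ for the successor in the next layer. The Bellman equation reads
$$v_s=\frac{u(X_s)/L+\gamma h\,\mathbb E\,v_{s^+}}{1-\gamma+\gamma h}.$$
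Since $1-\gamma\le L^{-2}$, all scaled values are $O(1)$, and
$$v_s=\ell\,u(X_s)+\mathbb E\,v_{s^+}+O(1/L),\tag{7}$$
with $\ell=0$ in short layers.

If $W-V=O(1)$ at the successors, then up to terms independent of $a$,
$$U^i_{sa}=\begin{cases}u^i(a,X_s^{-i})+\ell^{-1}\,\mathbb E[v^i_{s^+}\mid a]+O(1/L)&\text{in a long layer},\\[2pt] L\,\mathbb E[v^i_{s^+}\mid a]+O(1)&\text{in a short layer}.\end{cases}\tag{8}$$

The proviso concerns only Q learning. It holds at all states of long layers, where actions change the transition probabilities by $O(1/L)$. In a short layer at most one agent influences the successor, through a binary decision. For the other agents, $0\le W-V\le1$. For the deciding agent, $W-V$ is at most $1$ plus the value gap between the two decisions times the probability of the worse one. In each use below, either this gap tends to zero or this probability is eventually exponentially small in $L$. So the proviso holds eventually wherever we need it.

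The induction starts from the following fact.

**Lemma 3.** *There is $g_0>0$, independent of $\ell_0$, $H$ and $L$, such that the following holds for large $L$ and for the initial behaviors of Theorem 1 or 2(a). Each $v^j_{(j,c)}(t)$ either tends to zero, or eventually has constant sign and modulus at least $g_0$. For each $j$, the latter holds for at least one $c$.*

For Theorem 2(a) this is immediate with $g_0=1/2$, since
$$v^j_\dagger=-1-u^j(X_o)+O(1/L).$$
For Theorem 1 all states pay the same rewards, and the lemma describes a spontaneous symmetry breaking. We prove it in Appendix A.

### D. Backward propagation of incentives

We now prove Theorems 1 and 2(a). All estimates below hold eventually.

**Choice layer.** Suppose $v^j_{(j,c)}$ has constant sign and modulus at least $g_0$. By Eqs. (4) and (8), agent $j$ picks the better successor in $\mathrm{free}(j,c)$, except with probability exponentially small in $L$. Equation (7) then gives
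$$v^j_{\mathrm{free}(j,c)}-v^j_{\mathrm{coin}(j,c)}\ge g_0/2-O(1/L).$$
If instead $v^j_{(j,c)}\to0$, this difference is $O(1/L)$. Its sum over $c$ is therefore at least $g_0/3$.

**Command layer.** The action of agent $i$ affects the successor only when $j=i$ is drawn. By Eq. (8), obeying is better than any other action by at least $g_0/(6N\ell_0)-2$, whatever the others do. By Eq. (4), the probability of any disobedience is $o(\ell_0)$ as $\ell_0\to0$, uniformly for large $L$.

Scaled values in the choice layer have modulus at most $3/\kappa$. We can thus fix $\ell_0$ so small that Eq. (7) gives
$$v_{[\mathbf a]}=C(t)+\ell_0\,\hat u_t(\mathbf a),\qquad\|\hat u_t-u\|_\infty\le\varepsilon_1,\tag{9}$$
where $C(t)$ is the mean of $v$ over the free states.

**Question layers.** Fix an index $\omega$ that is good for $u$. Call an answer *truthful* if it is the sign of $z\cdot u^i$. We claim that every question state $s$ with this index satisfies
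$$v_s=C(t)+\ell_0\,\hat u_t(\pi_s)+O(1/L),\tag{10}$$
where $\pi_s$ is the lottery over commands that results when all remaining answers are truthful.

We argue backward through the questions. The sign of $z\cdot\hat u^i_t$ is that of $z\cdot u^i$, and its modulus is at least $\tau_0/2$. By induction, the current answer does not change the later ones. It affects only its own lottery and the branch of probability $\delta$. The truthful answer is therefore better in scaled value by at least
$$\ell_0\Big[(1-\delta)\frac{\tau_0}{n|\mathcal A|}-2\delta\Big]-O(1/L)\ \ge\ \delta\ell_0.$$
By Eqs. (4) and (8), a false answer has probability exponentially small in $L$. Equation (7) proves the claim.

The truthful answers select a plan that fits $u$. Call it the *active* plan. Write $\boldsymbol\sigma$ for the list of all phases and $\sigma$ for the phase of the active plan. At the first question, $\pi_s$ depends on $\boldsymbol\sigma$ only through the term $\delta\mu^\sigma$.

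**Main layers.** Keep $\omega$ fixed. Let $\bar v_k(\boldsymbol\sigma)$ be the scaled value on entering layer $k$, averaged over recommendations, with $k=0$ denoting the first question. We show by induction that
$$\big\|\bar v_k(\boldsymbol\sigma)-C'(t)-R_k\,u(\mu^\sigma)\big\|_\infty\le2\varepsilon_1R_k,\tag{11}$$
where $C'(t)$ does not depend on $\boldsymbol\sigma$. For $k=0$ this follows from Eqs. (9) and (10).

Assume Eq. (11) for $k-1$. A change in one agent's action changes the law of the next list of phases by at most $3Pq/g$ in total variation. The error in Eq. (11) thus alters a difference of targets in Eq. (8) by at most
$$\frac{2\,(3Pq/g)\,(2\varepsilon_1R_{k-1})}{qR_{k-1}}=\frac{12P\varepsilon_1}{g}\le\frac g4.$$
There are two cases for an agent $i$.

- If $\sigma\ne\bar i$, disobeying the active plan moves probability $3q/g$ from $\sigma$ to $\bar i$. By (F1), this costs at least $3$ in Eq. (8). The immediate gain is at most $1$. So obeying is better by at least $1$, whatever the others do.
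- If $\sigma=\bar i$, the action of $i$ does not affect the active plan. By the first case and Eq. (4), the other agents all obey with probability at least $1-\zeta$. By (F2), obeying is better for $i$ by at least $g-2\zeta-g/4-O(1/L)\ge g/2$.

By Eq. (4), the agents' probabilities of disobeying the active plan sum to at most $\zeta$. Comparison with Eq. (6) yields
$$\Big\|\mathbb E\big[\ell_ku(X_s)+R_{k-1}u(\mu^{\sigma'})\,\big|\,\boldsymbol\sigma\big]-R_ku(\mu^\sigma)\Big\|_\infty\le\ell_k(1+3/g)\zeta\le\varepsilon_1\ell_k.\tag{12}$$
By Eq. (7), the error in Eq. (11) at level $k$ is at most
$$2\varepsilon_1R_{k-1}+\varepsilon_1\ell_k+O(1/L)\le2\varepsilon_1R_k.$$
This closes the induction. The relative error does not grow with $k$, so a fixed set of questions supports any number of main layers.

**Average reward.** Put $C_0=R_0+\ell_0+1/\kappa+1$ and choose $H$ with $R_H\ge16C_0/\varepsilon$. Then choose $L\ge n+1$ large enough for the finitely many estimates above.

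The expected duration of an episode does not depend on $\omega$, and it lies between $LR_H$ and $L(R_H+C_0)$. For good $\omega$, we sum Eq. (12) over $k$. This shows that the expected reward of an episode differs from $LR_H\,u(\mu^0)$ by at most $L(\varepsilon_1R_H+C_0)$. The ratio of expected reward to expected duration is therefore within
$$\varepsilon_1+2C_0/R_H\le\varepsilon/4$$
of $u(\mu^0)$.

By the renewal-reward theorem, $\bar r(X(t))$ is the mean of these ratios over $\omega$. The indices that are not good contribute an error of at most $\varepsilon/4$, and (F3) contributes another $\varepsilon/4$. This proves Eq. (5). In Theorem 2, the state $\dagger$ has stationary probability at most $1/R_H<\varepsilon$. ∎

Theorem 2(b) is proved in Appendix B.

### E. Differences between the learning variants

The next statement explains three restrictions in Theorem 1: the exceptional initial behaviors, the omission of Actor-Critic learning, and the minmax threshold.

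**Proposition 3.** *Consider any irreducible payoff-irrelevant environment and a game in which each $d^i$ is dominant by at least $\Delta>0$.*

*(a) If $X(0)$ is the same in all states, then SARSA and Q learners satisfy $\limsup_tX^i_{sa}\le e^{-b^i\Delta}$ for all $a\ne d^i$.*

*(b) Actor-Critic learners converge to $\mathbf d$ in all states from a nonempty open set of initial behaviors.*

*(c) Every fully mixed fixed point of SARSA learning satisfies $\bar r^i\ge\underline u^i-(\log M)/b^i$.*

*Proof.* If $X$ does not depend on the state, neither do $V$ and $W$. Differences of $U$ are then differences of immediate payoffs. State independence is thus preserved, and Eq. (4) gives (a).

The same observation applies at the profile that always plays $\mathbf d$. By continuity, $U^i_{sd^i}-U^i_{sa}\ge\Delta/2$ near that profile. Under Actor-Critic learning, all odds against $d^i$ then decrease geometrically, which gives (b).

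At a fully mixed SARSA fixed point, $X^i_{sa}\propto\exp(b^iQ^i_{sa})$. Hence $V^i_s\ge Q^i_{sd^i}-(\log M)/b^i$. At a state minimizing $V^i$, this gives
$$(1-\gamma^i)V^i_s\ge\underline u^i-(\log M)/b^i.$$
Since $\bar r^i$ is the stationary mean of $(1-\gamma^i)V^i$, (c) follows. ∎

Thus the forgetting term in Eq. (2) matters even at very high intensities of choice. With it, an environment can remove defection as an attractor without changing any reward. Without it, none can.

## IV. Application to example games

Call a dominance game a *social dilemma* if some lottery gives every agent strictly more than $u(\mathbf d)$. Its Nash bargaining solution [19] is the payoff that maximizes
$$\prod_i\big(u^i(\mu)-u^i(\mathbf d)\big)_+$$
over lotteries $\mu$. This payoff is unique, and hence continuous in $u$ by the maximum theorem. It respects increasing affine transformations and exceeds $u^i(\mathbf d)\ge\underline u^i$. So it is a rule, and Theorem 1 applies to it on every compact set of social dilemmas.

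### A. Prisoner's Dilemma

Let mutual defection pay $0.2$, and let a lone defector and a lone cooperator receive $1$ and $0$. Let mutual cooperation pay an unknown amount in $[0.3,0.9]$. The value $0.3$ gives, after rescaling, one of the games of Ref. [3].

A single environment serves this whole family. If mutual cooperation pays $0.3$, each learner earns about $0.5$, which requires them to share the role of the defector. If it pays $0.9$, they cooperate and earn about $0.9$. We may also include the games with relabeled actions, so the environment need not know which action is defection.

### B. Public goods with unknown costs

Let $e^i\in\{0,1\}$ indicate whether agent $i$ contributes, and put
$$u^i=\tfrac12\Big(1+\tfrac1N\sum_je^j-c^ie^i\Big),\qquad\tfrac1N<c^i<1.$$
Not contributing is dominant, while universal contribution benefits everybody. A contribution hurts its provider and helps the others, so no two agents have the same preferences. On any compact set of cost vectors, one environment brings the learners close to the Nash bargaining solution for the actual costs.

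### C. Stag Hunt

Let joint stag hunting pay $1$ and joint hare hunting pay $1/2$. Let a lone stag hunter receive $0$ and a lone hare hunter $3/4$. This game is regular, with minmax value $1/2$, and has no dominant actions. By Theorem 2, one rarely visited bad state suffices to bring both rewards close to $1$ from every fully mixed initial behavior.

## V. Discussion

We have shown that an environment can select the outcome of a social dilemma without altering or observing rewards. For the deterministic SARSA and Q dynamics, in the parameter range of Theorem 1, the selection succeeds from almost every initial behavior. One environment does this for a whole compact class of games, and the learners may differ in their parameters and learning variant.

These are existence results. The environments are very large, and in Theorem 1 our $1-\gamma_0$ is exponentially small in $B^2$. We give no bound on the learning time. We control the reward at all late learning steps, but do not claim that behavior converges in every state.

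Theorem 1 also uses the exact evaluation of current behavior that is built into the deterministic limit. For sampled learning we have proved only Theorem 2(b). It remains open whether the exceptional state can be dispensed with for sampled learners, or for games without dominant actions. It would also be useful to know how few states suffice in the Prisoner's Dilemma.

## Appendix A: Symmetry breaking in the source layer

We prove Lemma 3 in the setting of Theorem 1. By compactness, every $d^i$ is dominant by at least some $\Delta>0$ throughout $\mathcal G$. Put
$$\eta=2NMB^2e^{-B\Delta}.$$
In this appendix, constants in $O(\cdot)$ depend only on $N$, $M$ and $\Delta$. The norm $\|\cdot\|$ is the sum of the agents' $\ell^1$ norms. We take $B$ large, so that $B^2\eta$ is small.

### 1. Reduced dynamics

By Brouwer's theorem there is a mixed profile $x^*$ with $x^{*i}_a\propto\exp\big(b^iu^i(a,x^{*-i})\big)$.

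Suppose agent $i$ cannot influence the transitions from a state $s$. By Eq. (3), its log-odds against $d^i$ have upper limit at most $-B\Delta$. Their distance from the values at $x^*$ has upper limit at most $B^2\limsup\|X_s-x^*\|$. The derivative of $X^i_s$ with respect to a log-odds $y$ has norm at most $2e^y$. Hence
$$\limsup\|X^i_s-x^{*i}\|\le\frac\eta N\limsup\|X_s-x^*\|.\tag{A1}$$
In state $o$ this applies to all agents, so $X_o\to x^*$.

Now fix $s=(j,c)$. Write $x=X^j_{sc}$, $b=b^j$ and $\alpha=\alpha^j$. Put $\gamma'=\gamma^j(1-\kappa/L)$ and $\kappa'=L(1-\gamma')/\gamma'$. For large $L$ we have $\kappa'\in[\kappa,2\kappa]$. Subtracting the Bellman equations at $s$ and $o$ gives
$$v^j_s=\frac{u^j(X_s)-u^j(X_o)}{\gamma'(\kappa'+x)}.\tag{A2}$$
In state $s$ the agents therefore learn as in the one-shot game, except that action $c$ of agent $j$ receives the bonus
$$\theta=\frac{\gamma'}L\big(W^j_o-W^j_s\big)=\frac{u^j(X_o)-u^j(X_s)+r}{\kappa'+x}.\tag{A3}$$
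For SARSA learning, $r=0$. For Q learning,
$$r=\frac{\gamma'(\kappa'+x)}L\Big[(W^j_o-V^j_o)-(W^j_s-V^j_s)\Big].$$
By Eq. (A2), the bracket is a Lipschitz function of $(X_o,X_s)$, uniformly in $L$, and it vanishes when $X_s=X_o$. We take $L$ so large that $r$ has Lipschitz constant at most $\eta$. In both cases the pair $(X_o,X_s)$ evolves autonomously.

Suppose first that $c=d^j$. Eventually the numerator in Eq. (A3) is at least $\Delta(1-x)-O(\eta)$. Treating $x\le1/2$ and $x>1/2$ separately gives $\theta\ge-O(\eta)$. The log-odds of $j$ against $d^j$ are thus eventually at most $-B\Delta+1$. It follows that $x\ge1/2$ and $\theta=O(\|X_s-X_o\|)$. So Eq. (A1) also holds for $j$, with $O(\eta)$ in place of $\eta$. Therefore $X_s\to x^*$ and $v^j_s\to0$.

At least one $c\in\{1,2\}$ differs from $d^j$. We assume $c\ne d^j$ from now on.

### 2. Trapping away from the symmetric solution

Put
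$$p=x^{*j}_c,\qquad\Lambda=\log(1/p),\qquad\chi=\limsup_t|x-p|.$$
Then $\kappa'\le2\kappa\le p\le e^{-B\Delta}$.

Let $Y$ be the profile $X_s$ with agent $j$ conditioned on not playing $c$, and define $Y^*$ likewise from $x^*$. The argument for Eq. (A1) applies to each component of $Y$. Since $\|X_s-x^*\|\le2|x-p|+\|Y-Y^*\|$, we obtain
$$\limsup\|Y-Y^*\|\le4\eta\chi.$$
If $\chi=0$, then $X_s\to x^*$. We now show that $\chi>0$ implies the second alternative of Lemma 3.

Let $w$ be the log-odds of $c$ against $d^j$, minus their value at $x^*$. Define the increasing function
$$\phi(w)=\frac{pe^w}{1-p+pe^w}-p.$$
Let $D=u^j(Y^*)-u^j(c,x^{*-j})$. Then $D\ge\Delta-O(\eta)$ and $bD=\Lambda+O(b\eta)$. Eventually,
$$x-p=\phi(w)+O(\eta\chi),\qquad u^j(X_o)-u^j(X_s)=D\phi(w)+O(\eta\chi).\tag{A4}$$
Equation (3) becomes
$$w(t+1)=(1-\alpha)w(t)+\alpha G(t),\qquad G=b\,\frac{D\phi(w)+O(\eta\chi)}{\kappa'+x}.\tag{A5}$$
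Put $\lambda=\chi/(10p)$. Whenever $|\phi|\ge\chi/10$, the errors $O(\eta\chi)$ are $O(\eta|\phi|)$. Then $G$ has the sign of $\phi$, and
$$|G|\ge\Big(\Lambda-\frac12\Big)\frac{|\phi|}{2p+|\phi|}\ \ge\ \Gamma:=\Big(\Lambda-\frac12\Big)\frac\lambda{2+\lambda}.\tag{A6}$$
We also use the elementary bound
$$|w|\le3|\phi(w)|/p\qquad\text{whenever }|\phi(w)|\le0.6\,p.\tag{A7}$$
There are arbitrarily late times with $|\phi|\ge\chi/2$. Take one after which Eqs. (A4)–(A6) hold.

*Positive case: $\phi\ge\chi/2$.* Define $w_+$ by $\phi(w_+)=\chi/10$. Then $w_+\le\log(1+\lambda)+2p\lambda$. We claim that $w_+\le\Gamma$.

If $\lambda\ge4\Lambda$, then $\Gamma\ge\Lambda-1$, while
$$w_+\le\Lambda+\log(p+0.1)+0.2\le\Lambda-1.$$
If $\lambda\le4\Lambda$, then for large $B$,
$$w_+\,\frac{2+\lambda}\lambda\le3+\log(1+4\Lambda)\le\Lambda-\frac12.$$
This proves the claim. By Eqs. (A5) and (A6), the region $w\ge w_+$ is never left.

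*Negative case: $\phi\le-\chi/2$.* Since $\phi>-p$, we have $\chi<2p$. Define $w_-$ by $\phi(w_-)=-\chi/10$. Equation (A7) gives $|w_-|\le3\lambda\le\Gamma$. So the region $w\le w_-$ is never left.

In both cases $\phi$ eventually has constant sign, $|\phi|\ge\chi/10$, and $\liminf|w|\ge\Gamma$.

If $\chi\le p/2$, then eventually $|\phi|\le1.1\chi$, and Eq. (A7) gives $|w|\le33\lambda<\Gamma$. This is a contradiction, so $\chi>p/2\ge\kappa$. By Eqs. (A2) and (A4), $v^j_s$ eventually has constant sign and modulus at least
$$g_0=\Delta\kappa/40.$$

### 3. Instability of the symmetric solution

It remains to show that $(X_o,X_s)\to(x^*,x^*)$ only on a null set. We follow the usual scheme for saddle avoidance [20], allowing for a map that need not be invertible.

Use log-odds against the dominant actions as coordinates. The Jacobian at $(x^*,x^*)$ is block triangular, because $X_o$ evolves by itself. Its block for state $s$ is
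$$I+\operatorname{diag}(\alpha)(E-I),$$
where $E$ is the derivative of the target log-odds in Eq. (3). The map is smooth near this point also for Q learning, since all maxima are uniquely attained there.

Split the coordinates of $X_s$ into $w$ and the rest, $y$. The derivatives of $X_s$ with respect to them are $O(p)$ and $O(e^{-B\Delta})$, respectively. The numerator in Eq. (A3) vanishes at the fixed point, so
$$E_{ww}=\frac{bp(1-p)(D+O(\eta))}{\kappa'+p}\ge\frac\Lambda3,$$
$$E_{wy}=O(\eta/p),\qquad E_{yw}=O(B^2p),\qquad E_{yy}=O(\eta).$$
Taking a Schur complement gives
$$\det(I-E)=\det(I-E_{yy})\,\big(1-E_{ww}+O(B^2\eta)\big)<0.$$
The characteristic polynomial of the Jacobian block is thus negative at $1$. So there is a real eigenvalue greater than $1$, whatever the learning rates.

Split the space into the unstable subspace and its spectral complement, with adapted norms. In a small closed ball around the fixed point, the nonlinear part of the map has a small Lipschitz constant. If two points differ by a nonzero unstable vector, their difference therefore stays in an unstable cone and grows geometrically while both orbits remain in the ball. The closed set of points that never leave the ball thus meets each translate of the unstable subspace at most once. By Fubini's theorem it is null.

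Finally, preimages of null sets are null. At each point the update agrees with one of finitely many globally real-analytic maps, obtained by fixing the maximizing actions. For each of them, the targets are smooth functions of $(X_o,X_s)$ on the closed product of simplices. Its Jacobian therefore tends to $\operatorname{diag}(1-\alpha)$ as all log-odds tend to $-\infty$. So its determinant vanishes only on a null set, and elsewhere the map is a local diffeomorphism.

Every orbit converging to the fixed point eventually stays in the ball. The initial conditions of such orbits therefore lie in a countable union of null sets. Taking the union over $(j,c)$ completes the proof of Lemma 3. ∎

## Appendix B: Sampled Q learning

We prove Theorem 2(b), using the same environment.

The tables remain bounded, so all action probabilities are bounded below uniformly in $t$. By irreducibility, each entry is visited within any block of a fixed number of periods with conditional probability bounded below. Within a batch, the outcomes of successive visits to an entry are independent and identically distributed. Hoeffding's inequality and the Borel–Cantelli lemma, with $K_t/\log t\to\infty$, give almost surely
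$$\tilde Q_{sa}(t+1)=(1-\alpha)\tilde Q_{sa}(t)+\alpha\big(U_{sa}(t)+o(1)\big).\tag{B1}$$
Here $U$ is given by Eq. (1) with $W_s=\max_a\tilde Q_{sa}$. Consequently Eq. (4) remains true, and an action that is worse by a fixed margin is eventually not greedy.

We now define the scaled values from $W$ in place of $V$. By Eq. (B1), up to $o(1)$,
$$(1-\alpha)W_s+\alpha\min_aU_{sa}\ \le\ W_s(t+1)\ \le\ (1-\alpha)W_s+\alpha\max_aU_{sa}.$$
Apply this at $\dagger$ and $o$ and subtract. The difference $W_\dagger-W_o$ obeys a linear recursion with factor $1-\alpha(1-\gamma+\gamma h)$ and forcing in $\alpha[-2,-1]+o(1)$. Hence eventually $v_\dagger\in[-5/2,-1/2]$, which gives Lemma 3.

For any other layer, let $\mathcal F$ be the exponential moving average over $t$ with rate $\alpha(1-\gamma+\gamma h)$. Give this layer the offset $\gamma h\,\mathcal F[C]/(1-\gamma+\gamma h)$, where $C$ is the offset of the next layer. Equation (8) holds whenever the successors' scaled values are eventually $O(1)$.

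Each step of Sec. III D first uses Eq. (8) to determine behavior. In a long layer, this shows that the prescribed action is eventually greedy. In a short layer, it shows that an agent's greedy actions eventually all give the same transition law. At every state used in that argument, Eq. (B1) is therefore eventually a linear recursion for $W_s$, up to an $O(1)$ term in short layers. Solving it replaces Eq. (7) by
$$v^i_s=\mathcal F\big[\ell\,u^i(Y_s)+\mathbb E_{Y_s}v^i_{s^+}\big]+O(1/L).\tag{B2}$$
Here $Y_s$ is $X_s$ with agent $i$ playing greedily. Terms that vanish as $t\to\infty$ are absorbed in $O(1/L)$.

The profile $Y_s$ follows the prescribed action or decision at least as often as $X_s$ does. The operator $\mathcal F$ is linear, preserves eventual upper and lower bounds up to $o(1)$, and for a given agent is the same throughout a layer. The estimate for the choice layer and Eqs. (9)–(11) therefore follow in the same order as before, with $C$, $C'$ and $\hat u_t$ replaced at each step by their moving averages. Equation (12) and the computation of $\bar r$ involve only the behavior $X(t)$ and are unchanged. ∎
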